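# Best-of-Both-Worlds for Markov Decision Processes under Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) with unknown transitions and bandit feedback in which tails are constrained only along policies. For every policy, the loss at a uniformly random step has its law in a known convex, closed and uniformly integrable class $\mathcal K$. Rare states may therefore carry arbitrarily large losses.

We prove that for **every** such class the minimax regret against an adaptive adversary is $T\omega(SA/T)$, up to horizon and logarithmic factors, where $\omega$ is the Hellinger modulus of the mean over $\mathcal K$. This is the rate of a stochastic bandit with $SA$ arms. One algorithm attains it together with $O(\log T)$ regret in stochastic environments. For $\alpha$-th moments, both guarantees are optimal up to horizon and logarithmic factors.

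The results follow from a Bayesian imitation theorem that assumes nothing about tails. Under any prior, a learner can reproduce the loss distributions of the unknown comparator up to cumulative squared Hellinger distance $\widetilde O(H^3SA)$. Our algorithms are not computationally efficient.

## 1 Introduction

Extreme losses in sequential decision problems often come from the dynamics. A network occasionally enters a congested state, or a market a crash, and once there a large loss is typical. The return of a policy is then heavy-tailed even if the loss at each state is deterministic.

Chen, Liu, Huang, Du and Huang (2026) gave the first Best-of-Both-Worlds (BoBW) algorithms for heavy-tailed MDPs. These have $\widetilde O(T^{1/\alpha})$ regret against an adversary and polylogarithmic regret in stochastic environments. Their model bounds the $\alpha$-th moment of the loss at every state-action pair. This bounds all value functions, so it excludes the mechanism above, and learning the transitions costs only a $\sqrt T$ term.

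In this paper the tail condition is imposed on policies, and it is not restricted to moments.

**Challenges.** *i)* Once values are unbounded, lower-order terms become leading terms. Clipping at level $\tau$ costs a bias of $T\tau^{1-\alpha}$ and multiplies any additive term $B$ of a bounded-loss guarantee by $\tau$. The best trade-off is $B^{1-1/\alpha}T^{1/\alpha}$. An optimal learner thus cannot afford the $S^2A$ burn-in of estimating the transition kernel. *ii)* Without that estimate, the importance weights needed against an adversary are unknown. *iii)* A general tail class suggests no particular regularizer or clipping rule.

This raises the following question.

> ***For which tail conditions is adversarial reinforcement learning as easy as a stochastic bandit, and is BoBW performance possible under them?***

**Our Contributions.** Both hold for every convex, closed, uniformly integrable tail class.

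- **An imitation theorem.** A posterior matching learner stays within cumulative squared Hellinger distance $\widetilde O(H^3SA)$ of the comparator, for every prior over kernels, adaptive adversaries and comparators (Theorem 4.2).
- **The minimax regret for all tail classes.** It lies between $cT\omega(SA/T)$ and $7HT\omega(\widetilde O(H^2SA)/T)$, with no burn-in (Theorem 4.1).
- **BoBW for all tail classes.** At the price of a $\log T$ factor, the same rate is compatible with $O(\log T)$ stochastic regret (Theorem 5.1).
- **Lower bounds.** Unknown transitions alone cost $T^{1/\alpha}$ (Proposition 5.3). With general function approximation, the exponent $1/\alpha$ is unattainable (Proposition 5.4).

## 2 Related Works

**Heavy-Tailed Online Decision Making.** Bubeck, Cesa-Bianchi and Lugosi (2013) studied heavy-tailed bandits, and Zhuang and Sui (2021) stochastic MDPs. Zhao, Ito, Kong, Zuo and Tan (2026) sharpened the bounds of Chen et al. (2026) and removed their truncated nonnegativity condition. Both BoBW papers assume a moment bound at every pair, and both have $\log^2T$ stochastic regret under unknown transitions. Cassel and Rosenberg (2026) allow nonnegative stochastic losses with unknown finite variances. To our knowledge, no adversarial guarantee was known under policy-level tail conditions with unknown transitions.

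**Adversarial MDPs.** For losses in $[0,1]$, Li and Tsuchiya (2026) obtained the optimal leading term $\widetilde O(H\sqrt{SAT})$, with an additive term of order at least $H^2S^4A^3$. See also Zhang (2026). Our waiting-time estimator is a form of geometric resampling (Neu and Bartók, 2016) with rejection. Li and Tsuchiya use this combination and credit it to Kulkarni et al. (2026). Here it appears only in the analysis.

**Bayesian Analysis and Moduli of Continuity.** We build on the information-theoretic analysis of Russo and Van Roy (2016) and its use through minimax duality by Bubeck, Dekel, Koren and Peres (2015). Matching the posterior occupancy of the optimal policy was proposed by Tarbouriech, Lattimore and O'Donoghue (2023), whereas we match whole trajectories. The Hellinger modulus is due to Donoho and Liu (1991). Lemma C.2 adapts a duality argument of Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

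**BoBW Reductions.** Playing a candidate against a learner restricted to the other policies comes from Wei, Dann and Zimmert (2022) and Dann, Wei and Zimmert (2023). Our version needs only an expected regret bound from that learner.

## 3 Preliminaries

**Notations.** We write $Ff=\int f\,dF$ and $D^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. The symbol $\lesssim$ hides universal constants. For $\alpha\in(1,2]$, let $\beta=\alpha/(\alpha-1)$. Let $L_n=\log(64HSAn)$.

### 3.1 Episodic MDPs with Policy-Level Tails

There are $S$ states in $H$ layers $\mathcal S_1,\dots,\mathcal S_H$, a single initial state, $A\ge2$ actions and $T\ge2$ episodes. The kernel $P$ is fixed and unknown. We denote state-action pairs by $u$.

Before episode $t$, the environment uses the history $\mathcal F_{t-1}$ to choose the law of a loss table $\ell_t$, with marginals $\nu_t(u)$. Given $\mathcal F_{t-1}$, the table is independent of the learner's choices and of the transitions in that episode. The learner plays a policy $\pi_t$, which may be randomized and may depend on the states and actions seen so far in the episode. It then observes the losses along its trajectory.

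Let $q^\pi$ be the occupancy measure of $\pi$. The *loss law* and the expected loss of $\pi$ are
$$F_t^\pi=\frac1H\sum_u q^\pi(u)\,\nu_t(u),\qquad J_t(\pi)=H\operatorname{mean}(F_t^\pi).$$
The regret is $\mathrm{Reg}_T=\max_\pi\mathbb E\sum_t\big(J_t(\pi_t)-J_t(\pi)\big)$, with the maximum over deterministic Markov policies.

**Assumption 3.1 (Policy-Level Tails).** The learner knows a convex, weakly closed, uniformly integrable set $\mathcal K$ of laws on $\mathbb R$, called the *tail class*. Almost surely, $F_t^\pi\in\mathcal K$ for all $t$ and all deterministic Markov $\pi$.

Every occupancy measure is a mixture of deterministic Markov ones, so the assumption extends to all policies.

**Definition 3.2 (Modulus).** $\ \omega(\varepsilon)=\sup\{\operatorname{mean}F-\operatorname{mean}G:\ F,G\in\mathcal K,\ D^2(F,G)\le\varepsilon\}$.

We assume $\omega\not\equiv0$, since otherwise all policies are equally good. Hölder's inequality and truncation give the following examples.

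| Tail class | Upper bound on $\omega(\varepsilon)$ |
|---|---|
| $\mathcal K_{\alpha,\sigma}=\{F:F\lvert x\rvert^\alpha\le\sigma^\alpha\}$ | $2\sigma\varepsilon^{1-1/\alpha}$ |
| laws on $[0,1]$ with mean at most $p$ | $2\sqrt{p\varepsilon}$ |
| $\{F:F[\lvert x\rvert\log(e+\lvert x\rvert)]\le1\}$ | $O(1/\log(1/\varepsilon))$ as $\varepsilon\to0$ |

The moment assumption of Chen et al. (2026) implies Assumption 3.1 with $\mathcal K_{\alpha,\sigma}$. The converse fails: a state that no policy reaches with probability above $p$ may now have loss $\sigma p^{-1/\alpha}$.

### 3.2 Adversarial and Stochastic Regimes

The **adversarial regime** imposes only Assumption 3.1.

In the **stochastic regime**, $\nu_t$ does not depend on $t$. Let $\pi^*$ be a Bellman-optimal deterministic policy, and let $\mathcal S^*$ be the set of states it reaches with positive probability. We assume that the *policy gap*
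$$\Delta=\min\{J(\pi)-J(\pi^*):\ \pi\text{ deterministic Markov},\ \pi(s)\ne\pi^*(s)\text{ for some }s\in\mathcal S^*\}$$
is positive.

## 4 Minimax Regret: Results and Core Technical Insights

### 4.1 Algorithm and Results

For a sufficiently large universal constant $C_0\ge1000$, put
$$\varepsilon_n=\frac{C_0H^2SA\,L_n^4}{n},\qquad R(n)=7Hn\,\omega(\varepsilon_n).$$

**Theorem 4.1 (Minimax Regret for Every Tail Class).**

1. Some learner has $\mathrm{Reg}_T\le R(T)\lesssim H^3L_T^4\cdot T\omega(SA/T)$ in the adversarial regime.
2. If $2\log_2S\le H\le S/6$, every learner has $\mathrm{Reg}_T\gtrsim T\omega(SA/T)$ on some instance with i.i.d. losses and known transitions.

The lower bound embeds a stochastic bandit with order $SA$ arms. So, whatever the tails, an adaptive adversary and unknown dynamics together cost at most horizon and logarithmic factors.

The upper bound comes from a Bayesian statement. Let losses take finitely many values. Draw $\theta=(P,\text{adversary},\pi^*)$ from any finitely supported prior, where the comparator $\pi^*$ is any deterministic Markov policy.

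The *ghost* is one unobserved trajectory of $\pi^*$ under $P$, independent of the interaction given $\theta$. Let $\gamma_t$ be its law given the learner's observations before episode $t$.

> **Algorithm 1 (Posterior Matching).** In episode $t$, after a partial trajectory $\zeta$ ending in a state, play action $a$ with probability $\gamma_t(\zeta,a)/\gamma_t(\zeta)$. Play arbitrarily if $\gamma_t(\zeta)=0$.

Given the same observations, let $B_{t,h}$ be the law of the learner's loss at step $h$ of episode $t$. Let $G_{t,h}$ be the law of $\ell_t$ at the ghost's $h$-th pair.

**Theorem 4.2 (Imitation).** For every such prior and every $n$, Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^n\sum_{h=1}^H D^2(G_{t,h},B_{t,h})\le C_0H^3SA\,L_n^4=Hn\varepsilon_n .$$

Theorem 4.2 is proved in Appendix B, and Theorem 4.1 in Appendices C and E.

### 4.2 Challenges and Core Technical Insights

**Learning one trajectory.** The ghost has entropy only $O(H\log SA)$. If it visits a pair with posterior probability $x$, at most $\widetilde O(xH)$ information remains to be learned about the ghost trajectories through that pair. The learner revisits the pair roughly every $1/x$ episodes. These two factors cancel, so each pair costs $\widetilde O(\mathrm{poly}(H))$, however rare it is.

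**Removing confounding.** Reaching a pair is evidence about $P$, which the prior may correlate with the current loss. We remove this effect by weighting each observation by the waiting time until the next visit. Visits are first thinned by rejection so that their unknown rate is *nonincreasing* within an epoch. The bias then telescopes.

**Few epochs.** The thinning must restart when the policy has moved too much. Along the ghost, the action probabilities are posterior probabilities of true hypotheses, and these cannot oscillate often.

## 5 Best-of-Both-Worlds for Every Tail Class

### 5.1 Algorithm

A policy *obeys* the label $(s,a)$ if it always plays $a$ at $s$. For a nonempty set $\mathcal L$ of labels, Appendix C constructs a learner $\texttt{Base}(n,\mathcal L)$. In each episode it obeys some label in $\mathcal L$. Over $n$ episodes, its regret is at most $R(n)$ against every comparator that obeys a label in $\mathcal L$. We write $\texttt{Base}(n)$ for the unrestricted version.

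Appendix C also gives a bounded surrogate loss $\varphi_n$. Let $Y$ denote the sum of $\varphi_n$ over the losses of an episode.

> **Algorithm 2 (Audit).** For $n=1,2,4,\dots$, run the following *attempt* with $R=R(n)$.
>
> 1. Run $\texttt{Base}(n)$ for $n$ episodes.
> 2. Build a candidate $\hat\pi$ and a set of states $\Sigma$, layer by layer. For a state $s$, consider those of the $n$ episodes that reached $s$ after following $\hat\pi$ in all earlier layers. If there are any, add $s$ to $\Sigma$ and let $\hat\pi(s)$ be their most frequent action at $s$. Otherwise choose $\hat\pi(s)$ arbitrarily. Put $\mathcal L=\{(s,a):s\in\Sigma,\ a\ne\hat\pi(s)\}$.
> 3. Set $z=32R$. While $32R\le z<TH\omega(2)$, and at most $M=2\lceil\log_2T\rceil$ times, run a *phase*:
>    - Start a fresh $\texttt{Base}(n,\mathcal L)$. Set $U=0$ and $p=8R/z$.
>    - In each episode, with probability $p$ let this learner play and add $Y$ to $U$ (a *challenge*). With probability $p$ play $\hat\pi$ and subtract $Y$ from $U$ (a *control*). Otherwise just play $\hat\pi$.
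>    - The phase succeeds once $U\ge10R$, and $z$ doubles. It fails once $U\le-R$, or once $n$ challenges and controls have passed without success, and $z$ halves.
> 4. If $z\ge TH\omega(2)$, play $\hat\pi$ from now on. Otherwise start the next attempt.
>
> In Steps 3 and 4, start the next attempt as soon as an episode of $\hat\pi$ leaves $\Sigma$.

The variable $z$ tracks the candidate's lead over its rivals. As the lead grows, they are tested less often.

### 5.2 Main Result

**Theorem 5.1 (BoBW Guarantee).** For every tail class, Algorithm 2 satisfies both of the following.

**1. Adversarial Regime:** $\mathrm{Reg}_T\lesssim R(T)\log T$.

**2. Stochastic Regime:** $\mathrm{Reg}_T\lesssim\Delta\,n_\Delta\log T$, where $n_\Delta$ is the least power of two with $700H\omega(\varepsilon_{n_\Delta})\le\Delta$. This number is finite and does not depend on $T$.

The proof is in Appendix D. Substituting $\omega(\varepsilon)\le2\sigma\varepsilon^{1/\beta}$ gives the following.

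**Corollary 5.2 (Policy-Level Moments).** For $\mathcal K_{\alpha,\sigma}$, the two bounds are
$$\widetilde O\Big(H\sigma(H^2SA)^{1-1/\alpha}T^{1/\alpha}\Big)\quad\text{and}\quad O_\alpha\Big(\frac{H^2SA\,(H\sigma)^{\beta}}{\Delta^{1/(\alpha-1)}}\log^4\!\Big(\frac{4HSA\sigma}{\Delta}\Big)\log T\Big).$$

**Proposition 5.3 (Tightness from Transitions Alone).** Let $\mathcal K=\mathcal K_{\alpha,\sigma}$ and $2\log_2S\le H\le S/6$. The following hold even when the losses are deterministic and known.

1. For $T\ge SA$, every learner has regret $\gtrsim H\sigma(SA)^{1-1/\alpha}T^{1/\alpha}$ on some instance.
2. Let $\Delta\le\sigma$. A learner with worst-case regret at most $B$ has regret $\Omega_\alpha\big(SA(H\sigma)^\beta\Delta^{-1/(\alpha-1)}\log\frac{\Delta T}{8B}\big)$ on some stochastic instance with gap $\Delta$.

**Remark (The Choice of Gap).** Chen et al. (2026) and Zhao et al. (2026) use action gaps, which can be much larger than $\Delta$. Such gaps cannot give logarithmic regret here. Consider a state reached with probability $1/(2T)$ whose two actions have losses $\pm\sigma T^{1/\alpha}$ in unknown order. Its action gap is huge, yet the first visit alone causes expected regret $\Omega(\sigma T^{1/\alpha})$.

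Chen et al. also ask about function approximation. Under policy-level moments, $S$ cannot be replaced by the logarithm of the size of a model class without changing the exponent of $T$.

**Proposition 5.4 (A Barrier for Function Approximation).** For every $T$ there is a class of at most $4T$ models, with $H=A=2$, a common known kernel and deterministic losses, all satisfying Assumption 3.1 for $\mathcal K_{\alpha,\sigma}$. Every learner has regret $\gtrsim\sigma T^{\alpha/(2\alpha-1)}$ on one of them.

For $\alpha=2$ this is $T^{2/3}$. Jia, Qian, Rakhlin and Wei (2024) found a related obstruction to variance-dependent bounds in contextual bandits.

## 6 Conclusion

In tabular MDPs, the Hellinger modulus determines the adversarial minimax regret of every tail class up to horizon and logarithmic factors. Logarithmic stochastic regret can always be added.

Several limitations remain. The base learner solves a finite but exponentially large game. The bounds of Corollary 5.2 exceed the lower bounds by $H^{2-2/\alpha}$ and $H^2$, apart from logarithms. We require a unique optimal action on $\mathcal S^*$, and we do not treat the corrupted self-bounding regime.

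## References

- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*.
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Cassel, Rosenberg (2026). Quantile of means. arXiv:2606.20107.
- Chen, Liu, Huang, Du, Huang (2026). Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295.
- Dann, Wei, Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. *COLT*.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation. *NeurIPS*.
- Jayram (2009). Hellinger strikes back. *RANDOM*.
- Jia, Qian, Rakhlin, Wei (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
- Juditsky, Nemirovski (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
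- Kulkarni et al. (2026). As cited in Li and Tsuchiya (2026).
- Li, Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Neu, Bartók (2016). Importance weighting without importance weights. *JMLR*.
- Polyanskiy, Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv preprint.
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Tarbouriech, Lattimore, O'Donoghue (2023). Probabilistic inference in reinforcement learning done right. *NeurIPS*.
- Wei, Dann, Zimmert (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
- Zhang (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Zhao, Ito, Kong, Zuo, Tan (2026). Best-of-both-worlds proximal policy optimization for heavy-tailed Markov decision processes. arXiv:2612.41849.
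- Zhuang, Sui (2021). No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*.

## Appendix A. Auxiliary Lemmas

We use the triangle and data-processing inequalities for $D$, the joint convexity of $D^2$, and the standard bounds
$$D^2\le\int\frac{(dF-dG)^2}{dF+dG}\le2D^2,\qquad D^2\le\mathrm{KL},\qquad \mathrm{TV}^2\le D^2\le2\mathrm{TV},\tag{1}$$
$$FX\le2GX+2D^2(F,G)\quad\text{for }0\le X\le1.\tag{2}$$

The first lemma is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1 (Chain Rule).** Let $F,G$ be laws of a finite sequence of finitely valued variables, with one-step conditional laws $F_k,G_k$. Then $D^2(F,G)\le9\,\mathbb E_F\sum_kD^2(F_k,G_k)$.

*Proof.* Along a sample from $F$, put $y_k=\sqrt{G_k/F_k}$ and $D_k^2=D^2(F_k,G_k)$. Then $D^2(F,G)=2\mathbb E_F[1-\prod_ky_k]$. Given the past, $y_k-1$ has mean $-D_k^2/2$ and second moment at most $D_k^2$.

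The function $g(x)=2x/(1+x)$ satisfies, for $x,y\ge0$,
$$g(xy)-g(x)\ge\frac{2x}{(1+x)^2}(y-1)-2(y-1)^2.$$
Hence $\mathbb E_Fg(\prod_ky_k)\ge1-\frac94\mathbb E_F\sum_kD_k^2$. Conclude with $1-x\le2(1-g(x))$. ∎

Below, intervals are *non-overlapping* if their interiors are disjoint.

**Lemma A.2 (Oscillation).** Let $X_t\ge1$ be a supermartingale with finite horizon, $\tau$ a stopping time and $\delta\in(0,1]$. Let $N$ be the largest number of non-overlapping intervals after $\tau$ across which $\log X$ changes by at least $\delta$. Then $\mathbb E_\tau e^{\delta^2N/40}\le\sqrt{X_\tau}$.

*Proof.* Stop each time $\log X$ has moved by at least $\delta/2$ since the previous stop, and also at the horizon. Each of the $N$ intervals contains, after its left endpoint, a stop of the first kind.

Let $y_i$ be the ratios of $X$ at consecutive stops. By optional stopping, $\mathbb E_\tau\prod_i\frac{1+y_i}2\le1$. On the other hand,
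$$\prod_i\frac{1+y_i}2=\prod_i\sqrt{y_i}\,\cosh\big(\tfrac12\log y_i\big)\ge X_\tau^{-1/2}\cosh(\delta/4)^N.$$
Finally, $\log\cosh(\delta/4)\ge\delta^2/40$. ∎

## Appendix B. Proof of the Imitation Theorem

We prove Theorem 4.2 with labels. Let $\mathcal L$ be a set of labels, or a single vacuous label. The parameter $\theta$ now includes a label in $\mathcal L$ obeyed by $\pi^*$, and every trajectory begins with a label.

The learner draws its label from $\gamma_t$ and then follows Algorithm 1, obeying the label whenever $\gamma_t(\zeta)=0$. Since the ghost obeys its own label, the learner always obeys the label it drew.

### B.1 Setup and Information Budgets

Write $L=L_n$. In this appendix $\mathcal F_t$ is the learner's history, enlarged by one independent uniform variable per episode, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Stopping times $\tau$ satisfy $\{\tau=t\}\in\mathcal F_{t-1}$.

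A *prefix* $\zeta$ is an initial part of a trajectory that ends with a decision, that is, a label or an action. We write $\zeta\to u$ if its last pair is $u$. We use the following notation.

- $P(\zeta)$ is the product of the transition probabilities along $\zeta$.
- $\pi_t(\zeta)$ is the product of the learner's decision probabilities along $\zeta$.
- $\mathcal C_\zeta$ is the event that the comparator agrees with all decisions in $\zeta$.

Given $\mathcal F_{t-1}$, the ghost and the learner follow $\zeta$ with respective probabilities
$$\gamma_t(\zeta)=\mathbb E_t[P(\zeta)\mathbf 1_{\mathcal C_\zeta}],\qquad \rho_t(\zeta)=\pi_t(\zeta)\,\mathbb E_t[P(\zeta)].$$
We write $\gamma_t(u)$ and $\rho_t(u)$ for the corresponding probabilities of visiting $u$.

Let $\mathbb P^\zeta$ be the law of $\theta$ and the interaction, reweighted proportionally to $P(\zeta)$. Let $\mathbb Q^\zeta=\mathbb P^\zeta(\cdot\mid\mathcal C_\zeta)$. A subscript $t$ denotes conditioning on $\mathcal F_{t-1}$. If the learner follows $\zeta$ in episode $t$, then $\theta$ has law $\mathbb P_t^\zeta$. If the ghost follows $\zeta$, then $\theta$ and the interaction have law $\mathbb Q_t^\zeta$. These measures are used only when $\gamma_t(\zeta)>0$.

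Define, with $0/0=0$,
$$\lambda_t(\zeta)=\frac{\gamma_t(\zeta)}{\mathbb E_t[P(\zeta)]}\in[\gamma_t(\zeta),1],\qquad K_t(\zeta)=\mathbb Q_t^\zeta\Big[\log\frac{\lambda_{t+1}(\zeta)}{\lambda_t(\zeta)}\Big]\ge0.$$
Let $t^+\ge t$ be a random episode with $\{t^+\ge j\}\in\mathcal F_{j-1}$. On $\mathcal F_{t^+}$, the density of $\mathbb Q_t^\zeta$ with respect to $\mathbb P_t^\zeta$ is $\lambda_{t^++1}(\zeta)/\lambda_t(\zeta)$. By (1),
$$D^2\big(\mathbb Q_t^\zeta|_{\mathcal F_{t^+}},\mathbb P_t^\zeta|_{\mathcal F_{t^+}}\big)\le\mathbb Q_t^\zeta\Big[\sum_{j=t}^{t^+}K_j(\zeta)\Big].\tag{3}$$

Under $\mathbb Q^\zeta$, the process $1/\lambda_t(\zeta)$ is a supermartingale. So is the reciprocal of the learner's probability for the last decision of $\zeta$. Indeed, each is a nonnegative martingale divided by $\gamma_t(\zeta)$, which is proportional to the density of $\mathbb Q^\zeta$ on $\mathcal F_{t-1}$.

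Now fix a pair $u$ in layer $h$. Let $Z$ be the ghost's prefix through layer $h$, and put
$$I=\mathbf 1\{Z\to u\},\qquad\mu_t(u)=\gamma_t(u)+1/n.$$
The *level* of episode $t$ is the power of two $x$ with $x\le\mu_t(u)<2x$. There are $O(L)$ levels, all in $[1/(2n),2]$. Let $\tau_x$ be the first $t$ with $\mu_t(u)<2x$.

**Lemma B.1 (Budgets).** Let $N_x^\lambda$ and $N_x^\pi$ be the largest numbers of non-overlapping intervals in $[\tau_x,n]$ across which $\lambda_t(Z)$ and $\pi_t(Z)$, respectively, at least double. Then
$$\mathbb E\Big[I\,\mathbf 1\{\tau_x\le n\}\Big(1+N_x^\lambda+\sum_{t\ge\tau_x}K_t(Z)\Big)\Big]\lesssim xHL,\qquad\mathbb E[IN_x^\pi]\lesssim xH^2L.$$

*Proof.* Condition on the history before $\tau=\tau_x\le n$, and let $g=\gamma_\tau(u)\le2x$. Since $x\ge1/(2n)$, we have $g\log(N/g)\lesssim x(L+\log N)$ for all $N\ge1$.

Given $Z=\zeta$, the sum of the $K_t$ has mean at most $\log(1/\lambda_\tau(\zeta))\le\log(1/\gamma_\tau(\zeta))$. By Lemma A.2, so does $N_x^\lambda$, up to a constant. There are at most $(SA)^{H+1}$ prefixes ending at $u$, so
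$$\sum_{\zeta\to u}\gamma_\tau(\zeta)\log\frac1{\gamma_\tau(\zeta)}\le g\log\frac{(SA)^{H+1}}g\lesssim xHL.$$
This proves the first bound.

Write $\pi_t(Z)=\prod_{k=0}^hp_t^k$, with one factor per decision. Let $N_{k,\delta}$ be the count of Lemma A.2 for $1/p_t^k$. Condition on the ghost through its $k$-th decision, apply that lemma, and average. A decision has at most $SA$ values, so
$$\mathbb E_\tau e^{\delta^2N_{k,\delta}/40}\le\mathbb E_\tau(p_\tau^k)^{-1/2}\le\sqrt{SA}.$$
Jensen's inequality on $\{I=1\}$ gives $\mathbb E_\tau[IN_{k,\delta}]\le40\delta^{-2}g\log(\sqrt{SA}/g)\lesssim xL/\delta^2$.

Suppose $\pi_t(Z)$ doubles across an interval. The positive increments of the $\log p_t^k$, capped at $1$, then sum to more than $1/2$. Discard those below $1/(4(H+1))$ and round the others down to powers of two. The remaining sum is at least $1/8$. Hence
$$N_x^\pi\le8\sum_k\sum_\delta\delta N_{k,\delta},$$
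where $\delta$ runs over the powers of two in $[1/(8(H+1)),1]$. Since $\sum_\delta1/\delta\lesssim H$, the second bound follows. ∎

### B.2 Imitating the Trajectory

**Lemma B.2.** $\ \mathbb E\sum_tD^2(\gamma_t,\rho_t)\lesssim H^2SAL^3$.

*Proof.* **Reduction to single transitions.** Call $u$ *thin* at $t$ if $\rho_t(u)<\mu_t(u)/(8H)$. Stop each trajectory at its first thin pair. Let $a_t$ and $a_t'$ be the stopping probabilities under $\gamma_t$ and $\rho_t$, and let $\bar D_t^2$ be the squared distance between the stopped laws.

A trajectory has $H$ pairs, so
$$a_t'\le\sum_{u\text{ thin}}\rho_t(u)\le\frac{Ha_t+SA/n}{8H}.$$
By (2), $a_t\le2a_t'+2\bar D_t^2$. Hence $a_t+a_t'\lesssim\bar D_t^2+SA/n$. Also, $D^2(\gamma_t,\rho_t)\le\bar D_t^2+a_t+a_t'$.

The ghost and the learner have the same conditional laws for decisions. Lemma A.1 therefore gives
$$D^2(\gamma_t,\rho_t)\lesssim\frac{SA}n+\sum_{u\text{ not thin}}\ \sum_{\zeta\to u}\gamma_t(\zeta)d_t(\zeta),\tag{4}$$
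where $d_t(\zeta)=D^2\big(\mathbb Q_t^\zeta[P(\cdot|u)],\mathbb P_t^\zeta[P(\cdot|u)]\big)$.

**Waiting for the next visit.** Fix $u$. Let $t^+$ be the first $j\ge t$ such that episode $j$ visits $u$, or $\sum_{i=t}^j\rho_i(u)\ge L$, or $j=n$. Let $\mathcal M_t$ be the event that no episode in $[t,t^+]$ visits $u$.

Consider the state that follows the visit, replaced on $\mathcal M_t$ by a fresh draw from $P(\cdot|u)$. Given $\theta$ and $\mathcal F_{t-1}$, it has law $P(\cdot|u)$. Off $\mathcal M_t$ it is determined by $\mathcal F_{t^+}$. So $d_t(\zeta)$ is at most the left side of (3) plus $\mathbb Q_t^\zeta(\mathcal M_t)+\mathbb P_t^\zeta(\mathcal M_t)$. Applying (2) to the last term and summing over $\zeta$,
$$\sum_{\zeta\to u}\gamma_t(\zeta)d_t(\zeta)\le3\,\mathbb E_t\Big[I\Big(\mathbf 1_{\mathcal M_t}+\sum_{j=t}^{t^+}K_j(Z)\Big)\Big].\tag{5}$$

**Summing over episodes.** Since $\rho_i(u)$ is the conditional probability of a visit, $\Pr(\mathcal M_t,\ t^+<n)\le e^{-L}\le1/n$.

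Fix $j$ and a level $x$. Each non-thin episode of level $x$ has $\rho_t(u)\ge x/(8H)$. So at most $1+8HL/x$ of them satisfy $t\le j\le t^+$, and none does unless $j\ge\tau_x$. The case $j=n$ also counts the episodes with $t^+=n$.

By Lemma B.1, the sum of (5) over non-thin $t$ has expectation
$$\lesssim1+\sum_x\frac{HL}x\cdot xHL\lesssim H^2L^3.$$
Sum over $u$ and use (4). ∎

### B.3 Epochs and the Waiting-Time Estimator

Fix $u$ and write $\mu_t=\mu_t(u)$. We divide time into *epochs*, the first of which starts at $t=1$. In an epoch starting at $e$, put
$$\kappa_t(\zeta)=\min_{e\le j\le t}\pi_j(\zeta),$$
and call $\zeta\to u$ *stale* if $\pi_t(\zeta)>2\kappa_t(\zeta)$. The next epoch starts at the first $t>e$ at which either

- (a) $\mu_t\notin(\mu_e/2,2\mu_e)$, or
- (b) the stale prefixes have total $\gamma_t$-mass above $\mu_t/2$.

**Lemma B.3.** The expected number of epochs is $O(H^2L^2)$.

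*Proof.* Lemma A.2, applied to the martingale $n\mu_t\ge1$, bounds the expected number of restarts of type (a) by $O(L)$.

Consider any other restart at time $t$, ending an epoch that started at level $x$. Then $\mathbb E_t[I\,\mathbf 1\{Z\text{ stale}\}]\ge\mu_t/2\ge x/4$. If $Z$ is stale, $\pi_j(Z)$ doubles across a subinterval of $[e,t]$, and $e\ge\tau_x$. The expected number of these restarts is therefore at most $\sum_x(4/x)\,\mathbb E[IN_x^\pi]\lesssim H^2L^2$. ∎

Using the extra uniform variable, *accept* a visit to $u$ through $\zeta$ with probability $\kappa_t(\zeta)/\pi_t(\zeta)$. Given $\theta$ and $\mathcal F_{t-1}$, an accepted visit is independent of $\ell_t$ and has probability
$$r_t=\sum_{\zeta\to u}P(\zeta)\kappa_t(\zeta).$$
This rate is nonincreasing within an epoch.

Put $m=\lceil64L/\mu_e\rceil$, and write $m_t$ for its value in the epoch containing $t$. The pair is *active* at $t$ if the episodes in $[e,t-1]$ contain no run of $m$ without an accepted visit. The active episodes form an initial segment of the epoch.

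Let $V_t$ indicate an accepted visit at an active episode $t$. If $V_t=1$, let $t^+$ be the next accepted visit in this segment. If there is none, let $t^+$ be the last episode of the segment and set $C_t=1$. In all other cases $C_t=0$. If $V_t=0$, put $t^+=t$. Then $t^+-t\le m$ and $\{t^+\ge j\}\in\mathcal F_{j-1}$.

Define the $\mathcal F_{t^+}$-measurable estimator
$$\hat\nu_tf=V_t\,(t^+-t)\,f(\ell_t(u)).$$

**Lemma B.4 (Bias).** There are $b_t\ge0$, determined by $(\theta,\mathcal F_{t-1})$, such that for all active $t$ and $|f|\le1$,
$$\big|\mathbb E[\hat\nu_tf\mid\theta,\mathcal F_{t-1}]-\nu_t(u)f\big|\le b_t.$$
For every stopping time $\tau$, the sum of $b_t$ from $\tau$ to the end of its epoch has mean $O(m_\tau L)$ given $(\theta,\mathcal F_{\tau-1})$.

*Proof.* Put $b_t=0$ at inactive episodes.

Suppose $t$ is active and $r_t\ge1/m$. On $V_t=1$, the window $(t,t^+]$ contains exactly $1-C_t$ accepted visits. So $\sum_{t<j\le t^+}r_j+C_t$ has mean $1$ given $(\theta,\mathcal F_t)$. It follows that
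$$\frac{V_tf(\ell_t(u))}{r_t}\Big(\sum_{t<j\le t^+}r_j+C_t\Big)$$
is unbiased for $\nu_t(u)f$. Comparing it with $\hat\nu_tf$ and using monotonicity of the rate, we may take
$$b_t=m\,\mathbb E\big[V_t(1-r_{t^+}/r_t+C_t)\mid\theta,\mathcal F_{t-1}\big].$$
In one epoch $\sum_tC_t\le1$. Since $1-y\le\log(1/y)$, the terms $V_t(1-r_{t^+}/r_t)$ with $r_t\ge1/m$, other than the last, sum to at most $\log m$. These episodes thus contribute at most $m(2+\log m)\lesssim mL$.

If $t$ is active and $r_t<1/m$, take $b_t=2$. From then on, each block of $m$ episodes ends the active segment with probability at least $(1-1/m)^m\ge1/4$. These episodes contribute at most $8m$ in expectation. ∎

### B.4 Imitating the Losses

For $\zeta\to u$, put $G_t^\zeta=\mathbb Q_t^\zeta[\nu_t(u)]$ and $B_t^\zeta=\mathbb P_t^\zeta[\nu_t(u)]$.

**Lemma B.5 (Active Pairs).** For each $u$,
$$\mathbb E\sum_{t\text{ active}}\ \sum_{\zeta\to u}\gamma_t(\zeta)D^2(G_t^\zeta,B_t^\zeta)\lesssim H^2L^4.$$

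*Proof.* Fix an active $t$ and a prefix $\zeta$, and drop these indices. Let
$$f=\frac{G-B}{G+B},\qquad\chi=(G-B)f=(G+B)f^2\ge D^2(G,B).$$
Put $\bar b=\mathbb Q[b_t]+\mathbb P[b_t]$ and $\Lambda=\lambda_{t^++1}/\lambda_t$. Lemma B.4 gives $\chi\le\mathbb P[(\Lambda-1)\hat\nu_tf]+\bar b$. We have
$$f\cdot(\Lambda-1)\le\tfrac12f^2(1+\Lambda)+\frac{(\Lambda-1)^2}{2(1+\Lambda)}\le\tfrac12f^2(1+\Lambda)+(\sqrt\Lambda-1)^2 .$$
Applying Lemma B.4 to $f^2$ yields $\chi\le\frac12(\chi+\bar b)+m_t\mathbb P[(\sqrt\Lambda-1)^2]+\bar b$. By (3),
$$D^2(G_t^\zeta,B_t^\zeta)\le2m_t\,\mathbb Q_t^\zeta\Big[\sum_{j=t}^{t^+}K_j(\zeta)\Big]+3\mathbb Q_t^\zeta[b_t]+3\mathbb P_t^\zeta[b_t].$$
We multiply by $\gamma_t(\zeta)$, sum over $\zeta$ and active $t$, and bound the three expectations.

**Information term.** Each $j$ lies in at most two ranges $[t,t^+]$, both within its own epoch. An epoch starting at level $x$ has $m\lesssim L/x$ and starts no earlier than $\tau_x$. By Lemma B.1 this term is
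$$\lesssim\mathbb E\Big[I\sum_jm_jK_j(Z)\Big]\lesssim\sum_x\frac Lx\cdot xHL\lesssim HL^3.$$

**Bias under $\mathbb Q$.** Summing over epoch starts $e$ and using Lemma B.3,
$$\mathbb E\Big[I\sum_em_e\Big]=\mathbb E\sum_e\gamma_e(u)m_e\lesssim H^2L^3.\tag{6}$$
The ghost is independent of the interaction given $\theta$. So Lemma B.4 and (6) give $\mathbb E[I\sum_tb_t]\lesssim H^2L^4$.

**Bias under $\mathbb P$.** Here $\gamma_t(\zeta)\mathbb P_t^\zeta[b_t]=\lambda_t(\zeta)\mathbb E_t[P(\zeta)b_t]$. For each $\zeta$, cut the epochs into pieces. A new piece starts whenever $\lambda_t(\zeta)$ exceeds twice its value at the start of the current piece. Apply Lemma B.4 at each piece start $\tau$:
$$\mathbb E\Big[P(\zeta)\sum_t\lambda_t(\zeta)b_t\Big]\lesssim L\,\mathbb E\Big[P(\zeta)\sum_\tau\lambda_\tau(\zeta)m_\tau\Big]=L\,\mathbb E\Big[\mathbf 1\{Z=\zeta\}\sum_\tau m_\tau\Big].$$
The equality holds because both expectations equal $\mathbb E\sum_\tau\gamma_\tau(\zeta)m_\tau$.

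Now sum over $\zeta\to u$. Pieces that start an epoch contribute $O(H^2L^4)$ by (6). Every other piece follows a doubling of $\lambda_t(Z)$, so these contribute $\lesssim L\sum_x(L/x)\,\mathbb E[IN_x^\lambda]\lesssim HL^4$. ∎

**Lemma B.6 (Inactive Pairs).** Let $\mathcal U$ be the set of pairs in layer $h$ that are inactive at $t$. Then
$$\mathbb E\sum_{u\in\mathcal U}\mu_t(u)\lesssim\mathbb ED^2(\gamma_t,\rho_t)+|\mathcal S_h|A/n.$$

*Proof.* Let $X$ be the acceptance probability $\kappa_t/\pi_t$ of a trajectory's layer-$h$ prefix if that prefix ends in $\mathcal U$, and $0$ otherwise. Rule (b) gives
$$\gamma_tX\ge\sum_{u\in\mathcal U}\Big(\frac{\mu_t(u)}4-\frac1{2n}\Big),\qquad\text{while}\qquad\rho_tX=\sum_{u\in\mathcal U}\mathbb E_t[r_t(u)].$$

Fix $u$. The probability that some run of $m$ episodes within an epoch has no accepted visit, although all its rates exceed $2L/m$, is at most $ne^{-2L}\le1/n$. Outside this event, inactivity and monotonicity imply $r_t(u)\le2L/m\le\mu_t(u)/16$. Therefore
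$$\mathbb E[\rho_tX]\le\frac1{16}\mathbb E\sum_{u\in\mathcal U}\mu_t(u)+\frac{|\mathcal S_h|A}n.$$
Insert both bounds in (2) and rearrange. ∎

**Proof of Theorem 4.2.** With sums over layer-$h$ prefixes, $G_{t,h}=\sum_\zeta\gamma_t(\zeta)G_t^\zeta$ and $B_{t,h}=\sum_\zeta\rho_t(\zeta)B_t^\zeta$. Hence
$$D^2(G_{t,h},B_{t,h})\le2D^2(\gamma_t,\rho_t)+2\sum_\zeta\gamma_t(\zeta)D^2(G_t^\zeta,B_t^\zeta).$$
Sum over $t$ and $h$. Use Lemma B.5 for active pairs, and Lemma B.6 with $D^2\le2$ for inactive pairs. By Lemma B.2, the total is $O(H\cdot H^2SAL^3+H^2SAL^4)$. ∎

## Appendix C. From Imitation to Regret

**Lemma C.1.** The modulus $\omega$ is concave and nondecreasing, with $\omega(0+)=0$. The function $R(n)$ is nondecreasing, $R(n)/n$ is nonincreasing, and $R(n)\le2\sqrt{n/N}\,R(N)$ for $n\le N$.

*Proof.* Concavity follows from convexity of $\mathcal K$ and of $D^2$. Uniform integrability and (1) give $\omega(0+)=0$. The monotonicity claims hold because $\varepsilon_n$ decreases, $n\varepsilon_n$ increases, and $\omega(\varepsilon)/\varepsilon$ is nonincreasing.

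For $\delta\le1$, the laws $\frac{F+G}2\pm\delta\frac{F-G}2$ lie in $\mathcal K$. By (1), their squared distance is at most $2\delta^2D^2(F,G)$. With concavity this gives $\omega(\delta^2\varepsilon)\ge\delta\omega(\varepsilon)/2$. Take $\delta^2=\varepsilon_N/\varepsilon_n\ge n/N$. ∎

**Lemma C.2 (Surrogate Loss).** Let $\varepsilon=\varepsilon_n$ and $w=\omega(\varepsilon)$. There is a measurable, finitely valued $\varphi=\varphi_n$ such that for all $F,G\in\mathcal K$,
$$|\varphi|\le\frac{2w}\varepsilon,\qquad F\varphi^2\le\frac{4w^2}\varepsilon,\qquad\big|\operatorname{mean}F-\operatorname{mean}G-(F-G)\varphi\big|\le3w.$$

*Proof.* For continuous $f:\mathbb R\to[-1,1]$, put
$$\Psi(F,G;f)=\operatorname{mean}F-\operatorname{mean}G-\frac w\varepsilon\big[2(F-G)f-(F+G)f^2\big].$$
Continuous functions are dense in $L^2(F+G)$, so the supremum of the bracket is the integral in (1), which is at least $D^2(F,G)$. Concavity gives $\omega(y)\le w+wy/\varepsilon$. Hence $\inf_f\Psi\le w$ for all $F,G$.

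The class $\mathcal K$ is weakly compact and the mean is continuous on it. The function $\Psi$ is continuous and affine in $(F,G)$, and continuous and convex in $f$. By Sion's minimax theorem, a single $f$ has $\Psi\le2w$ for all $F,G$.

Taking $F=G$ gives $Ff^2\le\varepsilon$. Dropping the quadratic term and exchanging $F$ and $G$ gives the last claim for $2wf/\varepsilon$, with error $2w$. Round this function toward zero to a multiple of $w/2$. ∎

**Proposition C.3 (Base Learner).** For each $n$ and $\mathcal L$ there is a learner $\texttt{Base}(n,\mathcal L)$ that always obeys a label in $\mathcal L$. Under Assumption 3.1, its regret is at most $R(n)$ against every comparator obeying such a label. This remains true if the environment uses private randomness and may stop the game between episodes.

*Proof.* Consider the game in which the learner observes and pays $\varphi(\ell_t(u))$. In each episode it picks a label and a deterministic rule obeying it, so it has finitely many pure strategies.

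Let $\theta$ range over all kernels, comparators and adversaries for which every policy's surrogate loss law has second moment at most $4w^2/\varepsilon$. By Lemma C.2, an environment satisfying Assumption 3.1 induces such an adversary, after averaging over what the learner does not observe.

By Cauchy–Schwarz and (1), two laws satisfy
$$(\operatorname{mean}B-\operatorname{mean}G)^2\le2D^2(G,B)\,(G+B)x^2.$$
So, for any finitely supported prior, Theorem 4.2 bounds the Bayesian surrogate regret of Algorithm 1 by
$$(2Hn\varepsilon)^{1/2}\,(8Hnw^2/\varepsilon)^{1/2}=4Hnw.$$

Payoffs are bounded and the learner's strategy set is finite. The minimax theorem therefore gives one mixed strategy with this bound for every $\theta$. We implement it by drawing each episode's rule from its conditional law given the past.

Returning to the true losses costs at most $3Hnw$ by Lemma C.2. If the game stops early, complete it with one fixed law from $\mathcal K$ at every pair, which adds no regret. ∎

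Theorem 4.1(1) follows by taking $n=T$ and using the concavity of $\omega$.

## Appendix D. Proof of the BoBW Guarantee

Fix an attempt $n$ and write $R=R(n)$. Since $n\varepsilon_n\ge1000$, Lemma C.2 gives, conditionally on the past and for any policies $\pi,\pi'$,
$$|Y|\le R,\qquad\mathbb E^\pi Y^2\le\frac{R^2}{1000n},\qquad\big|\mathbb E^\pi Y-\mathbb E^{\pi'}Y-J_t(\pi)+J_t(\pi')\big|\le\frac Rn.\tag{7}$$

If two policies can be coupled so that their trajectories differ with probability at most $\eta$, then (1) gives
$$|J_t(\pi)-J_t(\pi')|\le H\omega(2\eta).\tag{8}$$

### D.1 Regret of One Attempt

**Lemma D.1.** Condition on the history through Step 2. Let $\eta$ be the probability that $\hat\pi$ leaves $\Sigma$. The regret of Steps 3 and 4 against a deterministic Markov policy $\pi$ is at most

- $12MR+32R$, if $\pi$ differs from $\hat\pi$ somewhere on $\Sigma$;
- $12MR+R(\min\{T,\lceil2/\eta\rceil\})\,\mathbf 1\{\eta>0\}$, otherwise.

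*Proof.* Condition on the start of a phase. Let $\pi_t'$ be the policy that a challenge in episode $t$ would use, and put $a_t=J_t(\pi_t')-J_t(\hat\pi)$. Sums run over the phase, and $U$ denotes its final score, so $-2R<U<11R$.

The phase has at most $n$ challenges and controls, so its expected length is at most $n/(2p)$. By (7),
$$\Big|\mathbb EU-p\,\mathbb E\sum_ta_t\Big|\le R.\tag{9}$$
The learner's excess loss over $\hat\pi$ in the phase is $p\,\mathbb E\sum_ta_t\le12R$. It remains to compare $\hat\pi$ with $\pi$.

In the first case, $\pi$ obeys a label in $\mathcal L$. The challenges form a game covered by Proposition C.3, so $p\,\mathbb E\sum_t(J_t(\pi_t')-J_t(\pi))\le R$. Let $z'=2z$ after a success and $z'=z/2$ otherwise, including when the phase is interrupted. With (9),
$$\mathbb E\sum_t\big(J_t(\pi)-J_t(\hat\pi)\big)\ge\frac z{8R}\,\mathbb E[U-2R]\ge\mathbb E[z'-z].$$
Summing over phases, $\hat\pi$ loses at most $32R-\mathbb E[z_{\rm final}]$ to $\pi$. If Step 4 commits to $\hat\pi$, the further loss is at most $TH\omega(2)\le z_{\rm final}$.

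In the second case, the two policies coincide until they leave $\Sigma$, so (8) applies. There is no loss if $\eta=0$. Otherwise, each episode ends the attempt with probability at least $\eta/2$. The expected duration is thus at most $N=\min\{T,\lceil2/\eta\rceil\}$. Since $2\eta\le6/N\le\varepsilon_N$, the loss is at most $HN\omega(\varepsilon_N)\le R(N)$. ∎

### D.2 Proof for the Adversarial Regime

Only attempts with $n\le T$ are started. By Proposition C.3 and Lemma D.1, attempt $n$ costs $O(R(n)\log T+R(T))$. There are $O(\log T)$ attempts, and their values $R(n)$ sum to $O(R(T))$ by Lemma C.1. ∎

### D.3 Proof for the Stochastic Regime

Let $n\ge n_\Delta$, so that $\Delta\ge100R/n$. Write $q^*=q^{\pi^*}$. Changing $\pi^*$ at one state $s\in\mathcal S^*$ and using (8) gives $\Delta\le H\omega(2q^*(s))$. Hence
$$q^*(s)>\varepsilon_n/2\qquad\text{for all }s\in\mathcal S^*.\tag{10}$$
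We show that attempt $n$ is followed by another with probability at most $1/4$. For this purpose we may let the interaction continue past $T$.

**The candidate is correct.** Consider an episode $t$ of Step 1, and let $g_t=J(\pi_t)-J(\pi^*)\ge0$. Let $\delta_t(s)$ be the conditional probability that it follows $\pi^*$ up to $s$ and deviates there. Let $f_t(s)$ be the conditional probability that it follows $\pi^*$ up to and including $s$.

A policy that deviates only at $s\in\mathcal S^*$ has excess loss $q^*(s)(Q^*(s,a)-V^*(s))\ge\Delta$. The performance difference identity therefore gives
$$\sum_{s\in\mathcal S^*}\frac{\delta_t(s)}{q^*(s)}\le\frac{g_t}\Delta.$$
Let $q^*(s\mid s')$ be the probability that $\pi^*$ reaches $s$ from $s'$, so that $q^*(s')q^*(s\mid s')\le q^*(s)$. Decomposing by the first deviation,
$$f_t(s)=q^*(s)-\sum_{s'}\delta_t(s')q^*(s\mid s')\ge q^*(s)\Big(1-\frac{g_t}\Delta\Big).$$

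We have $\mathbb E\sum_tg_t/\Delta\le n/100$. By Markov's inequality, except with probability $0.06$, every $s\in\mathcal S^*$ has $\sum_tf_t(s)\ge nq^*(s)/2$ and fewer than $nq^*(s)/4$ first deviations.

By the martingale Chernoff bound, at least $nq^*(s)/4$ episodes then follow $\pi^*$ through each such $s$, except with probability $\sum_se^{-nq^*(s)/16}$. This is below $0.01$ by (10). On these events, induction over the layers shows that $\Sigma=\mathcal S^*$ and that $\hat\pi=\pi^*$ on $\Sigma$.

**The audit passes.** Now $\hat\pi$ never leaves $\Sigma$. Every challenge has excess loss at least $\Delta$, because some deterministic Markov policy is optimal among those obeying a given label.

By (7), each update of $U$ has conditional mean at least $(\Delta-R/n)/2\ge49R/n$ and second moment at most $R^2/(1000n)$. By Kolmogorov's inequality, the martingale part of $U$ stays in $(-R,R)$ with probability at least $0.999$. In that case the phase succeeds.

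The walk $\log_2z$ thus falls below its starting point with probability at most $1/999$. More than $M/4$ phases fail with probability at most $0.004$. Otherwise $z$ reaches $TH\omega(2)$ within $M$ phases, since $R\ge R(1)=7H\omega(2)$ and $2^{M/2}\ge T$. The failure probabilities sum to less than $1/4$.

**Summing the attempts.** In any attempt, suppose $\pi^*$ agrees with $\hat\pi$ on $\Sigma$ and $\eta>0$. Then $\eta\ge\min_{s\in\mathcal S^*}q^*(s)\ge2/n_\Delta$ by (10). So Lemma D.1 bounds the regret of every attempt $n$ by $O(R(n)\log T+R(n_\Delta))$.

By Lemma C.1, the attempts with $n\le\min\{T,n_\Delta\}$ cost $O(R(n_\Delta)\log T)$ in total. Attempt $2^kn_\Delta$ is reached with probability at most $4^{-k}$, and $R(2^kn_\Delta)\le2^kR(n_\Delta)$. Therefore $\mathrm{Reg}_T\lesssim R(n_\Delta)\log T\le\Delta n_\Delta\log T$. ∎

## Appendix E. Proofs of the Lower Bounds

For Theorem 4.1(2) and Proposition 5.3, take a deterministic binary tree with $2^d\in(S/8,S/4]$ leaves. Action 1 moves left and all other actions move right. The $N=2^dA\ge SA/8$ pairs at the leaves are the *arms*. The remaining $H'\ge H/2$ layers hold up to three chains. Unless stated otherwise, every arm leads to the first chain. Unused states are unreachable.

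We use one standard argument twice. In a null instance, some arm is played at most $T/N$ times in expectation. Suppose that modifying this arm creates a KL divergence of at most $N/(8T)$ per play. By Pinsker's inequality, it is then played at most $T/N+T/4\le T/2$ times in expectation in the modified instance. If it is better than every other arm by $g$ there, the regret is at least $gT/2$.

**Proof of Theorem 4.1(2).** Choose $F,G\in\mathcal K$ with $D^2(F,G)\le N/(8T)$ and $\operatorname{mean}F-\operatorname{mean}G\ge\frac12\omega(N/(8T))$. In the null instance all losses are independent with law $F$. The modified arm has law $(F+G)/2$.

All loss laws lie in $\mathcal K$ by convexity. By (1), $\mathrm{KL}(F\,\|\,\frac{F+G}2)\le\chi^2(F\,\|\,\frac{F+G}2)\le D^2(F,G)$. The regret is therefore at least $\frac T8\omega(N/(8T))\gtrsim T\omega(SA/T)$. ∎

**Proof of Proposition 5.3.** Every pair in the second chain has loss $-\sigma p^{-1/\alpha}$, and all other losses are zero. The modified arm enters the second chain with probability $p\le1/2$. Assumption 3.1 holds, the arm gains $H'\sigma p^{1/\beta}$, and the KL divergence per play is $-\log(1-p)\le2p$. Taking $p=N/(16T)$ proves part 1.

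For part 2, let action 1 at the leftmost leaf lead to the third chain. Only action 1 stays in that chain, and the others move to the first chain. Action 1 at its last state has loss $-\Delta$. This null instance has policy gap $\Delta$. Choose $p$ with $H'\sigma p^{1/\beta}=2\Delta$.

For any other arm, let $N_i$ be its number of plays. The event $N_i>T/2$ has probability at most $2B/(\Delta T)$ in the null instance. Its complement has probability at most $2B/(\Delta T)$ when that arm is modified. The Bretagnolle–Huber inequality gives, in the null instance,
$$\mathbb EN_i\ge\frac1{2p}\log\frac{\Delta T}{8B}.$$
Multiply by $\Delta$ and sum over the $N-1$ arms. ∎

**Proof of Proposition 5.4.** Let $N=4\lceil T^{\alpha/(2\alpha-1)}\rceil$. The initial state has zero loss and leads uniformly to $N$ states. There, action 1 has loss $0$. Action 2 has loss $\sigma$, except at one hidden state, where its loss is $-\sigma N^{1/\alpha}$. All $N$ models satisfy Assumption 3.1. Choose the hidden state uniformly.

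Run the learner on the model with no hidden state, and call a state *tested* once action 2 has been played there. Stop after $T$ episodes or $N/4$ tested states. The true run can be coupled with this one until the hidden state is tested.

Before the stop, each episode reaches an untested state with probability at least $3/4$. Averaged over the hidden state, testing it costs at least $3\sigma/4$, and declining to test it costs $\sigma N^{1/\alpha}/N$.

Either $N/4$ tests occur with probability at least $1/2$, or the run lasts $T$ episodes with probability at least $1/2$. The regret is therefore $\gtrsim\sigma\min\{N,TN^{-1/\beta}\}\gtrsim\sigma T^{\alpha/(2\alpha-1)}$. ∎
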